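\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{mathtools}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Powers of Second-Order Free Convolution]{On the Fractional Powers of Second-Order Free Convolution and Univalent Cauchy Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine when the second-order free convolution, which governs the fluctuations of sums of independent unitarily invariant random matrices, admits a power of real order $t>1$. We work with pairs $(\mu,\rho)$, where $\mu$ is a compactly supported probability measure and $\rho$ is a positive semidefinite covariance whose second-order Cauchy transform is analytic off a real interval. We prove that multiplying all first and second-order free cumulants by $t>1$ yields a positive semidefinite covariance if and only if the Cauchy transform of $\mu^{\boxplus t}$ is univalent in the upper half-plane. The criterion does not involve $\rho$. It always holds for $t\geq2$, and it fails on the whole of $(1,2)$ exactly when $\mu$ is a two-point law.

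As a consequence, the positive exponents for which the power stays in our class form either $(0,\infty)$ or a set $\{t_0\}\cup[t_1,\infty)$ with $t_0\leq t_1\leq 2t_0$. We also obtain a L\'evy--Khintchine formula for the pairs that are infinitely divisible in this class. When $\rho$ is given by a function of bounded Fr\'echet variation, as in the work of Diaz and Mingo, every admissible power of order $t>1$ is the limit of a random matrix ensemble.
\end{abstract}

\maketitle

\section{Introduction}

With the $R$-transform \cite{V86}, Voiculescu reduced the addition of free random variables to the addition of power series, and so opened the way to a harmonic analysis of the free convolution $\boxplus$. Its achievements include the classification of infinitely divisible laws \cite{V86,BV93}; analytic subordination \cite{V93,Biane}; and a phenomenon with no classical counterpart: every probability measure $\mu$ on $\bR$ has a convolution power $\mu^{\boxplus t}$ for every real $t\geq1$ \cite{BV95,NS96,BB04}.

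For random matrices, $\boxplus$ describes the limiting eigenvalue distribution of a sum, and second-order freeness \cite{MS06,MSS07,CMSS} describes the fluctuations around it. A self-adjoint ensemble $(X_N)_N$ has the second-order limit distribution $(\mu,\rho)$ if, for all polynomials $f$ and $g$,
\begin{align*}
\int f\dd\mu&=\lim_{N\to\infty}\frac1N\mathbb{E}(\Tr f(X_N)),\\
\rho(f,g)&=\lim_{N\to\infty}\Cov(\Tr f(X_N),\Tr g(X_N)),
\end{align*}
and the classical cumulants of order at least three of these traces tend to zero. The pair $(\mu,\rho)$ is encoded by free cumulants $\kappa_n$ and $\kappa_{m,n}$, both of which add when independent unitarily invariant ensembles are added \cite{CMSS}. The algebra of these cumulants is well developed; see, e.g., \cite{AM,BCGLS,ALS}. On the analytic side, Diaz and Mingo \cite{DM} showed that a tail bound for the norm and a Poincar\'e inequality force
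\begin{equation}\label{eq:Frechet}
\rho(f,g)=\iint f'(x)g'(y)\dd u(x,y)
\end{equation}
for a function $u$ of bounded Fr\'echet variation. They proposed to study the second-order free convolution $\boxplus_2$ as an operation on such objects.

In this paper we ask whether $\boxplus_2$ has fractional powers. That is, if $\rho_t$ is the bilinear form determined by the cumulants $t\kappa_n$ and $t\kappa_{m,n}$, is $\rho_t$ a covariance? To our knowledge this question has not been considered before. The compression argument of Nica and Speicher \cite{NS96} does not answer it. Indeed, by \cite[Theorems~2.6 and~2.12]{CMSS}, a corner of relative size $1/t$ of a unitarily invariant ensemble, dilated by $t$, has first-order cumulants $t\kappa_n$ but unchanged second-order cumulants. In fact the answer can be negative: for the symmetric Bernoulli law with $\rho=0$ one finds
\[
\rho_t(x^3,x^3)=3t(t-1)(t-2).
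\]

We assume that $\mu$ is compactly supported, that $\rho$ is positive semidefinite, and that the second-order Cauchy transform
\[
G_2(z,w)=\sum_{m,n\geq1}\frac{\rho(x^m,x^n)}{z^{m+1}w^{n+1}}
\]
is analytic off a real interval in each variable. This covers all the limits studied in \cite{DM}. Our main result, Theorem~\ref{thm:main}, states that for $t>1$
\[
\rho_t\text{ is positive semidefinite}\iff G_{\mu^{\boxplus t}}\text{ is univalent in }\bC^+,
\]
where $G$ denotes the usual Cauchy transform. Thus the existence of the power is decided by the first-order law alone, and no choice of $\rho$ can compensate for a failure of univalence. The condition holds from a threshold $t_*(\mu)\in[1,2]$ onwards, for which we give a formula. It follows that the set of admissible exponents has at most one gap (Theorem~\ref{thm:exponents}). For a two-point law it contains $1$ and $[2,\infty)$ but nothing in between, which is reminiscent of Gindikin's theorem on the powers of Wishart distributions \cite{Gindikin}. We also classify the infinitely divisible pairs (Theorem~\ref{thm:LK}); a bi-free counterpart of this classification is due to Gu, Huang, and Mingo \cite{GHM}.

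Univalent Cauchy transforms were studied through the Grunsky inequalities by Bauer \cite{Bauer}, and Franz, Hasebe, and Schlei{\ss}inger \cite{FHS} identified the corresponding laws with the marginals of monotone increment processes. The earlier result closest to ours is the theorem of Loewner, FitzGerald, and Horn \cite{Loewner,FitzGerald,Horn}, which characterizes the univalence of a self-map $F$ of $\bC^+$ by a positivity property of $\log\frac{F(z)-F(w)}{z-w}$. That theorem does not suffice here, because for $F=1/G_{\mu^{\boxplus t}}$ this kernel enters $\rho_t$ with a \emph{negative} coefficient. What we need is an upper bound for it, and proving one (Lemma~\ref{lem:upper}) is the main step of the paper.

The paper is arranged in the following way. Section~\ref{sec:prelim} fixes notation and recalls the results we use. Section~\ref{sec:results} contains the statements, and Section~\ref{sec:examples} illustrates them. In Section~\ref{sec:subordination} we express $\boxplus_2$ and its powers through subordination functions. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:remarks} lists two open questions. The random matrix construction is given in the appendix.

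\section{Preliminaries}\label{sec:prelim}

\begin{notation}
Measures are finite, positive, and compactly supported in $\bR$, and $|\sigma|$ is the total mass of $\sigma$. Polynomials have real coefficients, and $\|p\|_M=\sup_{|x|\leq M}|p(x)|$. We let $D_M=(\bC\cup\{\infty\})\setminus[-M,M]$, which is simply connected, and $\Delta F(z,w)=(F(z)-F(w))/(z-w)$. Finally,
\[
G_\sigma(z)=\int\frac{\mathrm{d}\sigma(x)}{z-x},\qquad
k_\sigma(z,w)=\int\frac{\mathrm{d}\sigma(x)}{(z-x)(w-x)}.
\]
\end{notation}

\subsection{Positive Kernels}

A \emph{kernel} is a series
\[
A(z,w)=\sum_{m,n\geq1}a_{m,n}z^{-m}w^{-n}
\]
with real symmetric coefficients which converges near $(\infty,\infty)$. It defines a bilinear form on polynomials,
\[
A[p,q]=\frac1{(2\pi i)^2}\oint\!\!\oint p(z)q(w)A(z,w)\dd z\dd w,
\]
where the contours are large circles; thus $A[x^{m-1},x^{n-1}]=a_{m,n}$. For example, by Cauchy's formula,
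\begin{equation}\label{eq:ksigma}
k_\sigma[p,q]=\int pq\dd\sigma,\qquad k_\sigma^2[p,q]=\iint\Delta p\,\Delta q\dd\sigma\dd\sigma.
\end{equation}
Products and functions of kernels are always taken pointwise.

We call $A$ \emph{positive}, and write $A\succeq0$, if $A[p,p]\geq0$ for all $p$. Positivity is preserved by sums and coefficientwise limits. It is also preserved by products, since a tensor product of positive semidefinite matrices is positive semidefinite. Note that $A^j[p,q]=0$ for $j>\deg p+1$, so that a power series in $A$ reduces to a finite sum on given polynomials.

If $\omega(z)=z+O(1)$ is a convergent Laurent series at infinity with real coefficients, we write $A\circ\omega$ for the kernel $A(\omega(z),\omega(w))$. Then
\begin{equation}\label{eq:T}
(A\circ\omega)[p,q]=A[T_\omega p,T_\omega q],\qquad T_\omega p(x)=\frac1{2\pi i}\oint\frac{p(z)\dd z}{\omega(z)-x},
\end{equation}
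as one sees by expanding in powers of $1/\omega$. The map $T_\omega$ preserves the degree and leading coefficient of a polynomial, so it is bijective. Hence $A\circ\omega\succeq0$ if and only if $A\succeq0$.

\begin{definition}
A kernel $A$ is \emph{regular} if it extends analytically to $D_M^2$ for some $M$. It is \emph{of Fr\'echet type}, with constant $K$, if $|A[p,q]|\leq K\|p\|_M\|q\|_M$ for some $M$ and all $p,q$.
\end{definition}

A kernel of Fr\'echet type extends to a bounded bilinear form on $C([-M,M])$. Evaluating this form at $(z-x)^{-1}$ and $(w-x)^{-1}$ shows that the kernel is regular. By the Cauchy--Schwarz inequality, if $0\preceq A\preceq k_\sigma$, then $A$ is of Fr\'echet type with constant $|\sigma|$.

\subsection{Free Convolution}

Let $\cR$ be the class of functions
\[
F(z)=z-a-G_\sigma(z),\qquad a\in\bR;\qquad\text{note that}\quad\Delta F=1+k_\sigma.
\]
These are the analytic self-maps of $\bC^+$ with a convergent real expansion $z+O(1)$ at infinity, so $\cR$ is closed under composition. They are also the functions $F_\mu=1/G_\mu$ with $\mu$ a probability measure. In this correspondence $a$ is the mean of $\mu$, $|\sigma|$ is its variance, and $\sigma$ is carried by the convex hull of its support; see \cite[Chapter~3]{MS17}.

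We call $F\in\cR$ \emph{univalent} if it is injective on $\bC^+$. Suppose that $\sigma$ is carried by $[-M,M]$. Since $F$ is open and preserves the sign of the imaginary part, it is univalent if and only if it is injective on $D_M$, that is, if and only if $\Delta F$ has no zero in $D_M^2$. As $D_M^2$ is simply connected,
\begin{equation}\label{eq:univalent}
F\text{ is univalent}\iff\log\Delta F\text{ is regular}.
\end{equation}

We use the following known facts.
\begin{itemize}
\item[\textbf{F1.}] For probability measures $\mu_1,\mu_2$ there are $\omega_1,\omega_2\in\cR$ with $F_{\mu_1\boxplus\mu_2}=F_{\mu_1}\circ\omega_1=F_{\mu_2}\circ\omega_2=\omega_1+\omega_2-z$ \cite{V93,Biane}.
\item[\textbf{F2.}] For $t>1$ there is a probability measure $\mu^{\boxplus t}$ with free cumulants $t\kappa_n(\mu)$, and $F_{\mu^{\boxplus t}}=F_\mu\circ\omega$, where $\omega=\frac1tz+(1-\frac1t)F_{\mu^{\boxplus t}}$ \cite{NS96,BB04}.
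\item[\textbf{F3.}] A probability measure $\mu$ is $\boxplus$-infinitely divisible if and only if $F_\mu^{-1}(\zeta)=\zeta+a+G_\nu(\zeta)$ near infinity for some $a\in\bR$ and some measure $\nu$; equivalently, $\kappa_1=a$ and $\kappa_{n+2}=\int x^n\dd\nu$ for $n\geq0$. Every pair $(a,\nu)$ occurs \cite{V86,BV93}.
\item[\textbf{F4.}] The free cumulants of a compactly supported law satisfy $|\kappa_n|\leq C^n$ for some $C$. Conversely, this bound confines the support to $[-4C,4C]$ \cite[Lecture~13]{NS06}.
\end{itemize}

\subsection{Second-Order Laws}

To a real symmetric bilinear form $\rho$ on $\bR[x]$ with $\rho(1,\cdot)=0$ and $|\rho(x^m,x^n)|\leq C^{m+n}$ we attach the kernel
\[
\Lambda(z,w)=\sum_{m,n\geq1}\frac{\rho(x^m,x^n)}{mn}\,z^{-m}w^{-n}.
\]
Then $\rho(f,g)=\Lambda[f',g']$ and $G_2=\partial_z\partial_w\Lambda$. Hence $\Lambda$ is regular exactly when $G_2$ extends analytically to some $D_M^2$. By Fr\'echet's representation theorem (see \cite[Section~2]{DM}), $\Lambda$ is of Fr\'echet type exactly when $\rho$ has the form \eqref{eq:Frechet} on some square $[-M,M]^2$.

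\begin{definition}
We call $\rho$ a \emph{covariance form} if $\Lambda$ is positive and regular. A \emph{second-order law} is a pair $(\mu,\rho)$ consisting of a compactly supported probability measure and a covariance form. We say that $\rho$, or $(\mu,\rho)$, is of Fr\'echet type if $\Lambda$ is.
\end{definition}

The second-order free cumulants, and the second-order $R$-transform $R(z,w)=\sum\kappa_{m,n}z^{m-1}w^{n-1}$, are determined by the formula of Collins, Mingo, \'Sniady, and Speicher \cite[Definition~2.10]{CMSS}. Integrated once in each variable, it reads
\begin{equation}\label{eq:CMSS}
\Lambda=\Phi\circ F_\mu+\log\Delta F_\mu,\qquad\Phi(z,w)=\sum_{m,n\geq1}\frac{\kappa_{m,n}}{mn}\,z^{-m}w^{-n}.
\end{equation}
The pair $(\mu_1,\rho_1)\boxplus_2(\mu_2,\rho_2)$ is defined by adding cumulants of both orders. By \cite[Theorems~2.8 and~2.11]{CMSS}, it is the second-order limit distribution of the sum of independent unitarily invariant ensembles with limits $(\mu_1,\rho_1)$ and $(\mu_2,\rho_2)$.

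\section{Convolution Powers and Infinite Divisibility}\label{sec:results}

Let $(\mu,\rho)$ be a second-order law. Whenever $t>0$ is such that $\mu_t=\mu^{\boxplus t}$ exists, we write $F_t=F_{\mu_t}$ and let $\rho_t$ be the form with kernel
\begin{equation}\label{eq:Lambdat}
\Lambda_t=t\,\Phi\circ F_t+\log\Delta F_t.
\end{equation}
Thus $(\mu_t,\rho_t)$ has cumulants $t\kappa_n$ and $t\kappa_{m,n}$.

\begin{theorem}\label{thm:main}
Let $(\mu,\rho)$ be a second-order law and let $t>1$. The following are equivalent:
\begin{itemize}
\item[$(a)$] $\rho_t(f,f)\geq0$ for every polynomial $f$;
\item[$(b)$] the second-order Cauchy transform of $\rho_t$ extends analytically to $D_M^2$ for some $M$;
\item[$(c)$] the Cauchy transform of $\mu^{\boxplus t}$ is injective on $\bC^+$.
\end{itemize}
These conditions hold for every $t\geq2$. If they hold and $\rho$ is of Fr\'echet type, then so is $\rho_t$.
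\end{theorem}

In order to describe the set of admissible exponents,
\[
W(\mu,\rho)=\{t>0:\mu_t\text{ exists and }(\mu_t,\rho_t)\text{ is a second-order law}\},
\]
we put $t_*(\mu)=1/(1-\theta(\mu))$, where
\[
\theta(\mu)=\sup\left\{\frac{\min(\Im z,\Im w)}{\Im F_\mu(z)}: z,w\in\bC^+,\ z\neq w,\ F_\mu(z)=F_\mu(w)\right\}
\]
and $\sup\emptyset=0$.

\begin{theorem}\label{thm:exponents}
Let $(\mu,\rho)$ be a second-order law.
\begin{itemize}
\item[$(a)$] We have $1\leq t_*(\mu)\leq2$, and a number $t>1$ belongs to $W(\mu,\rho)$ if and only if $t\geq t_*(\mu)$.
\item[$(b)$] We have $t_*(\mu)=1$ if and only if $F_\mu$ is univalent, and $t_*(\mu)=2$ if and only if the support of $\mu$ has exactly two points.
\item[$(c)$] Either $W(\mu,\rho)=(0,\infty)$, or $W(\mu,\rho)=\{t_0\}\cup[t_1,\infty)$ with $0<t_0\leq t_1\leq2t_0$.
\end{itemize}
\end{theorem}

A second-order law is \emph{infinitely divisible} if, for every $n$, it is the $n$-fold $\boxplus_2$-convolution of a second-order law with itself. This is the first alternative in $(c)$. The next theorem lists all such laws.

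\begin{theorem}\label{thm:LK}
The formulas $\kappa_1=a$, $\kappa_{n+2}=\int x^n\dd\nu$ for $n\geq0$, and
\begin{equation}\label{eq:LK}
\kappa_{m,n}=\gamma(x^m,x^n)-mn\,\kappa_{m+n}\qquad(m,n\geq1)
\end{equation}
define a bijection between the infinitely divisible second-order laws and the triples $(a,\nu,\gamma)$, where $a\in\bR$, $\nu$ is a compactly supported finite measure, and $\gamma$ is a covariance form. Moreover, $\gamma$ is of Fr\'echet type if and only if there are $K$ and $M$ such that $\rho_t(f,f)\leq tK\|f'\|_M^2$ for all polynomials $f$ and all $0<t\leq1$.
\end{theorem}

When $\gamma$ is represented by $u$ as in \eqref{eq:Frechet}, equation \eqref{eq:LK} takes the L\'evy--Khintchine form
\[
R(z,w)=\iint\frac{\mathrm{d}u(x,y)}{(1-xz)^2(1-yw)^2}-\int\frac{\mathrm{d}\nu(x)}{(1-xz)^2(1-xw)^2}.
\]

It remains to relate these results to random matrices. Besides the existence of the first and second-order moments, the hypotheses of \cite{DM} are the following.
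\begin{itemize}
\item[\textbf{A1.}] $N^8\,\mathbb{P}(\|X_N\|>M)\to0$ for some $M$.
\item[\textbf{A2.}] $\Var(\Tr f(X_N))\leq K\|f'\|_\infty^2$ for some $K$, all $N$, and all $f\in C^1(\bR)$.
\end{itemize}
By \cite[Theorem~6]{DM}, they imply that the limiting covariance is of Fr\'echet type. The converse, which answers Question~Q1 of \cite{DM}, follows from an elementary construction given in Appendix~\ref{app:realization}.

\begin{proposition}\label{prop:realization}
Every second-order law of Fr\'echet type is the second-order limit distribution of a unitarily invariant self-adjoint ensemble satisfying A1 and A2.
\end{proposition}

For a law of Fr\'echet type and $t>1$ there are therefore only two possibilities. If $t\geq t_*(\mu)$, the power $(\mu_t,\rho_t)$ is the limit of an ensemble as in Proposition~\ref{prop:realization}. If $t<t_*(\mu)$, it is not the limit of any self-adjoint ensemble, since some variance would be negative.

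\section{Examples of Second-Order Laws}\label{sec:examples}

\subsection{Example 1: Sums of Random Reflections}

Let $\beta=\frac12(\delta_{-1}+\delta_1)$ and $\rho=0$. This is the limit of $U_NA_NU_N^*$, where $U_N$ is a Haar unitary and $A_N$ is a non-random self-adjoint matrix with eigenvalues $\pm1$ in asymptotically equal proportions. Put $s=t-1>0$. As $F_\beta(z)=z-1/z$, the function $\omega$ of F2 satisfies $z=\omega+s/\omega$, and Lemma~\ref{lem:power} below gives
\[
\Lambda_t(z,w)=\sum_{j\geq1}\frac{s^j+(-1)^js}{j}\,\omega(z)^{-j}\omega(w)^{-j}.
\]
In terms of the Chebyshev polynomials $P_j(\zeta+s/\zeta)=\zeta^j+s^j\zeta^{-j}$, this says that
\[
\rho_t(P_i,P_j)=\delta_{i,j}\,j\,\big(s^j+(-1)^js\big).
\]
For $1<t<2$, every odd $j\geq3$ has negative variance. Since $P_3=x^3-3sx$ and $\rho_t(x,\cdot)=0$, we obtain the value of $\rho_t(x^3,x^3)$ quoted in the introduction.

In particular, the sum of three independent random reflections cannot have the same second-order limit distribution as $Y_N+Y_N'$, where $Y_N$ and $Y_N'$ are independent copies of a unitarily invariant self-adjoint ensemble with a second-order limit distribution. The variance of $\Tr Y_N^3$ would have to tend to $-9/8$. At first order there is no such obstruction.

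Note also that $t_*(\beta^{\boxplus r})=2/r$ for $1\leq r\leq2$, so every threshold in $[1,2]$ occurs.

\subsection{Example 2: Unimodal Laws and the Semicircle}

Unimodal laws have univalent Cauchy transforms \cite[Theorem~1.23]{FHS}. Hence a second-order law with unimodal $\mu$ has powers of all orders $t\geq1$.

For $t<1$ the covariance matters. Let $\mu$ be the standard semicircle law, so that $\nu=\delta_0$. The GUE has $\kappa_{m,n}=0$; its limit is infinitely divisible, with $\gamma(f,g)=f'(0)g'(0)$. The choice $\gamma=0$ removes the first Chebyshev mode from the GUE covariance. On the other hand, $\rho=0$ gives $\Phi=\log(1-1/(zw))$ and
\[
\Lambda_t(z,w)=\sum_{j\geq2}\frac{t^j-t}{j}\,G_{\mu_t}(z)^jG_{\mu_t}(w)^j,
\]
so that $W(\mu,0)=[1,\infty)$.

\subsection{Example 3: Vanishing Second-Order Cumulants}

The case $R\equiv0$ is singled out at the end of \cite{DM}. Here $\Lambda=\log(1+k_\sigma)$, where $F_\mu=z-a-G_\sigma$. If $\Lambda\succeq0$, then $F_\mu$ is univalent by Lemma~\ref{lem:continuation}$(a)$ and \eqref{eq:univalent}. If $F_\mu$ is univalent, then $0\preceq\Lambda\preceq k_\sigma$ by Lemma~\ref{lem:upper}. The equivalence of positivity and univalence here is a form of the theorem of \cite{Loewner,FitzGerald,Horn}. With Proposition~\ref{prop:realization}, it shows that a compactly supported law is the eigenvalue distribution of a self-adjoint ensemble with $R\equiv0$ if and only if its Cauchy transform is univalent.

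\section{Second-Order Free Convolution and Subordination}\label{sec:subordination}

We first observe that substitution by an element of $\cR$ preserves both classes of kernels. For Fr\'echet type, the reason is that $T_\omega$ is a Markov operator, an idea that goes back to Biane \cite{Biane}.

\begin{lemma}\label{lem:substitution}
Let $\omega\in\cR$. If $A$ is regular, then so is $A\circ\omega$. If $A$ is of Fr\'echet type with constant $K$, then so is $A\circ\omega$.
\end{lemma}

\begin{proof}
Write $\omega=z-a-G_\sigma$. Given $M$, we have $\omega(D_{M'})\subset D_M$ for some $M'$ depending only on $M$ and on bounds for $|a|$, $|\sigma|$, and the support of $\sigma$. This proves the first claim. For $|x|\leq M$, the function $\omega-x$ belongs to $\cR$, so $1/(\omega-x)$ is the Cauchy transform of a probability measure. This measure is carried by $[-M',M']$, since its transform is analytic on $D_{M'}$, and $T_\omega p(x)$ is the integral of $p$ against it. Hence $\|T_\omega p\|_M\leq\|p\|_{M'}$, and the second claim follows from \eqref{eq:T}.
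\end{proof}

In \cite{DM}, the definition of $\boxplus_2$ is conditional on the stability of A2 under addition. At the level of the limiting pairs no such condition is needed.

\begin{proposition}
The second-order laws are closed under $\boxplus_2$, and so are those of Fr\'echet type.
\end{proposition}

\begin{proof}
Let $F=F_{\mu_1\boxplus\mu_2}=z-a-G_\tau$, let $\omega_1,\omega_2$ be as in F1, and put $k_i=(\Delta F_{\mu_i}-1)\circ\omega_i\succeq0$. Then $\Delta F=(1+k_i)\Delta\omega_i$ and $\Delta\omega_1+\Delta\omega_2=1+\Delta F$, whence
\[
1+k_\tau=\Delta F=\frac{(1+k_1)(1+k_2)}{1-k_1k_2}.
\]
If $\Lambda^{(i)}$ is the kernel of $\rho_i$, then by \eqref{eq:CMSS} the kernel of the convolution is
\[
\Lambda^{(1)}\circ\omega_1+\Lambda^{(2)}\circ\omega_2-\log(1-k_1k_2).
\]
Since $0\preceq-\log(1-k_1k_2)\preceq\sum_{j\geq1}(k_1k_2)^j\preceq k_\tau$, the last term is positive and of Fr\'echet type. Lemma~\ref{lem:substitution} deals with the other two.
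\end{proof}

For $\rho_1=\rho_2=0$, the formula in this proof is the known covariance of $A+UBU^*$; see \cite[Section~10.2]{PS} and \cite{BSX}. Its analogue for powers is the following algebraic identity, in which neither positivity nor regularity of $\Lambda$ is assumed.

\begin{lemma}\label{lem:power}
Let $t>1$, $s=t-1$, and $\lambda=s/t$. Let $\omega$ be as in F2, write $F_\mu=z-a-G_\sigma$ and $F_t=z-ta-G_\tau$, and put $k=k_\sigma\circ\omega$ and $Q=k_\tau$. Then $\omega\in\cR$ is univalent, with left inverse
\[
H(\zeta)=t\zeta-sF_\mu(\zeta)=\zeta+sa+sG_\sigma(\zeta).
\]
Moreover, $1+\lambda Q=(1-sk)^{-1}$ and $\Lambda_t=t\,\Lambda\circ\omega+\Psi$, where
\begin{equation}\label{eq:Psi}
\Psi=t\log(1+\lambda Q)-s\log(1+Q)=\sum_{j\geq1}\frac{s^j+(-1)^js}{j}\,k^j.
\end{equation}
The kernel $\log(1+\lambda Q)$ is regular, and $\Psi$ is regular if and only if $F_t$ is univalent.
\end{lemma}

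\begin{proof}
By F2, $\omega=z-sa-\lambda G_\tau$ and $H\circ\omega=t\omega-sF_t=z$. Taking difference quotients in these identities and in $F_t=F_\mu\circ\omega$, we get
\[
\Delta\omega=1+\lambda Q=\frac1{1-sk},\qquad1+Q=(1+k)(1+\lambda Q).
\]
Substituting $\omega$ in \eqref{eq:CMSS} gives $\Phi\circ F_t=\Lambda\circ\omega-\log(1+k)$. By \eqref{eq:Lambdat},
\[
\Lambda_t-t\,\Lambda\circ\omega=\log(1+Q)-t\log(1+k).
\]
Eliminating $k$ gives the first expression in \eqref{eq:Psi}. Eliminating $Q$ gives $-\log(1-sk)-s\log(1+k)$, which is the second. The last assertion follows from \eqref{eq:univalent}, applied to $\omega$ and to $F_t$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:exponents}, and \ref{thm:LK}}\label{sec:proofs}

We begin with a version of the classical principle that the singularities of a positive kernel are visible on its diagonal; compare \cite{FitzGerald}.

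\begin{lemma}\label{lem:continuation}
A positive kernel $A$ is regular under either of the following hypotheses.
\begin{itemize}
\item[$(a)$] The function $A(z,\bar z)$ extends real-analytically to some $D_M$.
\item[$(b)$] There are $\omega_n\in\cR$, with left inverses $H_n(\zeta)=\zeta+a_n+G_{\nu_n}(\zeta)$, such that $|\nu_n|\to0$ and every $A\circ\omega_n$ is regular.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ The function $J(\zeta)=\frac M2(\zeta+\zeta^{-1})$ maps the unit disc conformally onto $D_M$. Near the origin, $A(J(\zeta),J(\xi))=\sum c_{m,n}\zeta^m\xi^n$. The matrix $(c_{m,n})$ is obtained from $(a_{m,n})$ by a real triangular change of basis, so it is positive semidefinite. The function
\[
r\mapsto\frac1{2\pi}\int_0^{2\pi}A\big(J(re^{i\phi}),\overline{J(re^{i\phi})}\big)\dd\phi
\]
is real-analytic on $(-1,1)$ and equals $\sum c_{n,n}r^{2n}$ near $0$. By Pringsheim's theorem, a power series with non-negative coefficients is singular at its radius of convergence, so this radius is at least $1$. As $|c_{m,n}|^2\leq c_{m,m}c_{n,n}$, the double series converges on the unit bidisc.

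$(b)$ If $\Im\zeta>|\nu_n|^{1/2}$, then
\[
\Im H_n(\zeta)=\Im\zeta\,\Big(1-\int\frac{\mathrm{d}\nu_n(x)}{|\zeta-x|^2}\Big)>0.
\]
Thus $(A\circ\omega_n)(H_n(\zeta),\overline{H_n(\zeta)})$ is real-analytic on this half-plane, and it equals $A(\zeta,\bar\zeta)$ for large $\zeta$. These functions fit together to extend $A(\zeta,\bar\zeta)$ to $\bC^+$, and by symmetry to $\bC^-$. If the series $A$ converges for $|z|,|w|>M$, we obtain an extension to $\bC^+\cup\bC^-\cup\{|\zeta|>M\}=D_M$, and $(a)$ applies.
\end{proof}

For $t<2$ the series in \eqref{eq:Psi} has negative coefficients, and we must compare the two logarithms instead. We do so by placing a variational quantity between them. For a measure $\tau$, a number $c\geq0$, and a polynomial $p$, let
\[
S_{\tau,c}(p)=\sup_v\left\{2\int pv\dd\tau-\int v^2\dd\tau-c\iint(\Delta v)^2\dd\tau\dd\tau\right\}.
\]
The supremum is over all polynomials $v$. By density, it is unchanged if $v$ ranges over the real $C^1$ functions on a compact interval carrying $\tau$. By \eqref{eq:ksigma}, the expression in braces is $2Q[p,v]-Q[v,v]-cQ^2[v,v]$ with $Q=k_\tau$. Clearly $S_{\tau,c}(p)$ is non-increasing in $c$, and $0\leq S_{\tau,c}(p)\leq\int p^2\dd\tau$. Being finite and convex in $p$, it is continuous on polynomials of bounded degree.

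\begin{lemma}\label{lem:lower}
Let $Q=k_\tau$ and $\lambda>0$. If $Y=\lambda Q/(1+\lambda Q)$ is positive, then, for every polynomial $p$,
\[
\log(1+\lambda Q)[p,p]\geq\lambda\,S_{\tau,\lambda}(p).
\]
\end{lemma}

\begin{proof}
We have $\sum_{j\geq1}Y^j/j=\log(1+\lambda Q)$, $\sum_{j\geq1}Y^j=\lambda Q$, and $\sum_{j\geq1}jY^j=\lambda Q+\lambda^2Q^2$. Hence, for every polynomial $v$,
\begin{align*}
0&\leq\sum_{j\geq1}\frac1j\,Y^j[p-jv,p-jv]\\
&=\log(1+\lambda Q)[p,p]-\lambda\big(2Q[p,v]-Q[v,v]-\lambda Q^2[v,v]\big).\qedhere
\end{align*}
\end{proof}

The bound in the opposite direction is where univalence is used. Its proof combines the area method for the Grunsky inequalities \cite{Pommerenke} with the ground state substitution familiar from Hardy's inequality.

\begin{lemma}\label{lem:upper}
Let $Q=k_\tau$. If $F(z)=z-G_\tau(z)$ is univalent, then, for every polynomial $p$,
\[
0\leq\log(1+Q)[p,p]\leq S_{\tau,1/2}(p).
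\]
\end{lemma}

\begin{proof}
Let $\tau$ be carried by $I=[-M,M]$. Put $L=\log(1+Q)=\log\Delta F$ and $J(\zeta)=\frac M2(\zeta+\zeta^{-1})$. In Steps 1 and 2 we assume that $F\circ J$, defined for $|\zeta|>1$, extends to an injective analytic function on $\{|\zeta|>r_0\}$ for some $r_0<1$. Step~3 removes this assumption.

\smallskip\noindent\emph{Step 1: a formula for $L[p,p]$.}
Let $f$ be a polynomial with $f'=p$. Since $F=z+O(1/z)$, there is a unique polynomial $\chi$ such that $b=f-\chi\circ F$ vanishes at infinity. For large $z$, integration by parts on a much larger circle gives
\[
\frac1{2\pi i}\oint p(w)L(z,w)\dd w=f(z)-\frac1{2\pi i}\oint\frac{f(w)F'(w)}{F(w)-F(z)}\dd w=b(z).
\]
In the last step we wrote $f=\chi\circ F+b$. The first term contributes $\chi(F(z))$, and the second contributes nothing because its integrand is $O(w^{-2})$.

For $x\in I$, we denote by $F(x)$, $b(x)$, and $G_\tau(x)$ the boundary values from $\bC^+$. They are continuous, and Stieltjes inversion gives $\mathrm{d}\tau=\pi^{-1}\Im F(x)\dd x$. Define
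\[
V(\xi+i\eta)=\frac{\Im\chi(\xi+i\eta)}{\eta},\qquad v(x)=V(F(x)),\qquad g(x)=\Re G_\tau(x).
\]
The function $V$ is a polynomial in $(\xi,\eta)$ which is even in $\eta$. With $x=M\cos\phi$, the functions $v$, $g$, $\Re F$, $\Re b$, and $\Re(\chi\circ F)$ are even, periodic, and real-analytic in $\phi$. Hence they are smooth functions of $x$ on the closed interval $I$. Since $\Im b=-v\Im F$ on $I$, Cauchy's formula yields
\begin{equation}\label{eq:b}
b(z)=\int\frac{v(y)\dd\tau(y)}{z-y},\qquad L[p,p]=\frac1{2\pi i}\oint pb\dd z=\int pv\dd\tau.
\end{equation}

\smallskip\noindent\emph{Step 2: an energy identity.}
On $I$ we have $f=\Re b+\Re(\chi\circ F)$ and $x=g+\Re F$. Differentiating both, we get
\[
\int v(p-v)\dd\tau=\mathrm{I}+\mathrm{II},
\]
where
\[
\mathrm{I}=\int v\big((\Re b)'-vg'\big)\dd\tau,\qquad
\mathrm{II}=\int v\big((\Re(\chi\circ F))'-v(\Re F)'\big)\dd\tau.
\]

Let $q(x)=\int\Delta v(x,y)\dd\tau(y)$. By \eqref{eq:b} and dominated convergence, $b(x+i\epsilon)-v(x)G_\tau(x+i\epsilon)\to-q(x)$ as $\epsilon\downarrow0$. Thus $\Re b=vg-q$ and
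\[
\mathrm{I}=\int vv'g\dd\tau-\int vq'\dd\tau.
\]
Now $g(x)$ is the uniform limit of $\int\frac{x-y}{(x-y)^2+\epsilon^2}\dd\tau(y)$, the measure $\tau$ has no atoms, and $\partial_x\Delta v=(v'(x)-\Delta v)/(x-y)$. Symmetrizing in $x$ and $y$ therefore gives
\begin{align*}
\int vv'g\dd\tau&=\frac12\iint\Delta(vv')\dd\tau\dd\tau,\\
\int vq'\dd\tau&=\frac12\iint\big(\Delta(vv')-(\Delta v)^2\big)\dd\tau\dd\tau.
\end{align*}
Consequently $\mathrm{I}=\frac12\iint(\Delta v)^2\dd\tau\dd\tau$.

By our injectivity assumption and symmetry, $F(I)$ is a simple analytic arc which lies in $\bC^+$ except for its real endpoints. These satisfy $F(-M)<F(M)$, because $F$ maps $(-\infty,-M]$ and $[M,\infty)$ increasingly onto disjoint half-lines. The arc and the segment $[F(-M),F(M)]$ bound a Jordan domain $U$. Orienting the arc from left to right, we have
\[
\mathrm{II}=\frac1\pi\int_{F(I)}\big(\Im\chi\dd(\Re\chi)-\eta V^2\dd\xi\big).
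\]
This differential form vanishes on the real axis. By Green's theorem and the Cauchy--Riemann equations,
\[
\mathrm{II}=\frac1\pi\iint_U\big(|\chi'|^2-\partial_\eta(\eta V^2)\big)\dd\xi\dd\eta=\frac1\pi\iint_U\eta^2|\nabla V|^2\dd\xi\dd\eta,
\]
where we used $|\chi'|^2=|\nabla(\eta V)|^2=\eta^2|\nabla V|^2+\partial_\eta(\eta V^2)$. Altogether,
\[
L[p,p]=\int pv\dd\tau=\int v^2\dd\tau+\frac12\iint(\Delta v)^2\dd\tau\dd\tau+\mathrm{II},\qquad\mathrm{II}\geq0.
\]
In particular $L[p,p]\geq0$. Writing $L[p,p]=2\int pv\dd\tau-\int pv\dd\tau$, we also obtain
\[
L[p,p]\leq2\int pv\dd\tau-\int v^2\dd\tau-\frac12\iint(\Delta v)^2\dd\tau\dd\tau\leq S_{\tau,1/2}(p).
\]

\smallskip\noindent\emph{Step 3: the general case.}
For $r>1$, define $\psi_r$ on $D_{rM}$ by $\psi_r(rJ(\zeta))=J(r\zeta)$, $|\zeta|>1$. If $z=rJ(\zeta)$, then $z-\psi_r(z)=\frac M2(r-r^{-1})\zeta^{-1}$. This is a positive multiple of the Cauchy transform of the semicircle law on $[-rM,rM]$, so $\psi_r\in\cR$. Hence $F\circ\psi_r=z-G_{\tau_r}$ for a measure $\tau_r$ on $[-rM,rM]$. The function $(F\circ\psi_r)(rJ(\zeta))=F(J(r\zeta))$ is analytic and injective for $|\zeta|>1/r$, so Steps 1 and 2 apply to $\tau_r$.

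Let $Q_r=k_{\tau_r}$. Since $1+Q_r=(1+Q\circ\psi_r)\Delta\psi_r$, the kernel
\[
B_r=Q_r-Q\circ\psi_r=(1+Q\circ\psi_r)(\Delta\psi_r-1)
\]
is positive, and so is $Q_r^2-Q^2\circ\psi_r=B_r(Q_r+Q\circ\psi_r)$. Let $T=T_{\psi_r}$ and let $v$ be any polynomial. Using \eqref{eq:T} and $2B_r[p,v]-B_r[v,v]\leq B_r[p,p]$, we find
\begin{multline*}
2Q_r[p,v]-Q_r[v,v]-\tfrac12Q_r^2[v,v]\\
\leq2Q[Tp,Tv]-Q[Tv,Tv]-\tfrac12Q^2[Tv,Tv]+B_r[p,p].
\end{multline*}
Therefore
\[
0\leq\log(1+Q_r)[p,p]\leq S_{\tau_r,1/2}(p)\leq S_{\tau,1/2}(T_{\psi_r}p)+B_r[p,p].
\]
As $r\downarrow1$, we have $\psi_r\to z$ coefficientwise. Hence $Q_r\to Q$ and $B_r\to0$ coefficientwise, and $T_{\psi_r}p\to p$ with fixed degree. The lemma follows from the continuity of $S_{\tau,1/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We use the notation of Lemma~\ref{lem:power}. The kernel $\Lambda\circ\omega$ is positive, and it is regular by Lemma~\ref{lem:substitution}. Hence $\Lambda_t$ is regular if and only if $\Psi$ is, and Lemma~\ref{lem:power} shows that $(b)$ and $(c)$ are equivalent.

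Assume $(a)$. The kernel $\Lambda_t+s\log(1+Q)=t\,\Lambda\circ\omega+t\log(1+\lambda Q)$ is regular, and $Q(z,\bar z)=\int|z-x|^{-2}\dd\tau(x)\geq0$. So $\Lambda_t(z,\bar z)$ extends real-analytically to some $D_M$, and Lemma~\ref{lem:continuation}$(a)$ gives $(b)$.

If $t\geq2$, then $s\geq1$ and the series in \eqref{eq:Psi} has non-negative coefficients. As $k\succeq0$, we get $\Psi\succeq0$. Thus $(a)$ holds, and with it $(b)$ and $(c)$.

Now let $1<t<2$, so that $\lambda<1/2$, and assume $(c)$. Lemma~\ref{lem:upper} applies to $\tau$. So does Lemma~\ref{lem:lower}, because $\lambda Q/(1+\lambda Q)=sk\succeq0$. Since $t\lambda=s$,
\[
\Psi[p,p]\geq s\,\big(S_{\tau,\lambda}(p)-S_{\tau,1/2}(p)\big)\geq0
\]
for every polynomial $p$. This proves $(a)$.

Finally, suppose that the three conditions hold for some $t>1$. We have shown that $\Psi\succeq0$, and $\log(1+Q)\succeq0$ by Lemma~\ref{lem:upper}. Thus
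\[
0\preceq\Psi\preceq t\log(1+\lambda Q)=t\sum_{j\geq1}\frac{(sk)^j}{j}\preceq t\sum_{j\geq1}(sk)^j=sQ.
\]
So $\Psi$ is of Fr\'echet type, and the last assertion follows from Lemma~\ref{lem:substitution}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exponents}]
$(a)$ For $t>1$, keep the notation of Lemma~\ref{lem:power} and let
\[
\Omega=\{\zeta\in\bC^+:\Im H(\zeta)>0\}=\{\zeta\in\bC^+:\Im\zeta>\lambda\Im F_\mu(\zeta)\}.
\]
Equivalently, $\Omega$ is given by $s\int|\zeta-x|^{-2}\dd\sigma<1$. It is thus stable under upward translations and contains a half-plane, so it is connected. We know that $H\circ\omega$ is the identity on $\bC^+$, and $\omega\circ H$ is the identity on $\Omega$ by analytic continuation from infinity. Hence $\omega$ is a bijection of $\bC^+$ onto $\Omega$.

It follows that $F_t=F_\mu\circ\omega$ is univalent if and only if $F_\mu$ is injective on $\Omega$, that is, if and only if $\theta(\mu)\leq\lambda=1-1/t$. By Theorem~\ref{thm:main}, this is equivalent to $t\in W(\mu,\rho)$, and it holds for $t=2$. This proves $(a)$.

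$(b)$ The first claim is immediate from the definition of $\theta$. For the second, note that $\mu$ is a two-point law exactly when $\sigma$ is a non-zero point mass. Let $e_z(x)=(z-x)^{-1}\in L^2(\sigma)$. For distinct $z,w\in\bC^+$,
\[
\frac{\Im F_\mu(z)}{\Im z}=1+\|e_z\|^2,\qquad F_\mu(z)=F_\mu(w)\iff\int e_ze_w\dd\sigma=-1.
\]
If $\sigma=c^2\delta_{x_0}$ with $c>0$, the points $z=x_0+ce^{i\pi/4}$ and $w=x_0+ce^{3i\pi/4}$ show that $\theta(\mu)=1/2$.

Conversely, let $\theta(\mu)=1/2$. There are $z_n,w_n$ such that $\int e_{z_n}e_{w_n}\dd\sigma=-1$ and $\max(\|e_{z_n}\|,\|e_{w_n}\|)\to1$. By the Cauchy--Schwarz inequality both norms tend to $1$. In particular $\sigma\neq0$, the two sequences are bounded, and
\[
\|e_{z_n}+\overline{e_{w_n}}\|^2=\|e_{z_n}\|^2+\|e_{w_n}\|^2-2\to0.
\]
Multiplying by the uniformly bounded functions $(z_n-x)(\bar w_n-x)$, we get $\int|z_n+\bar w_n-2x|^2\dd\sigma(x)\to0$. So $\sigma$ is a point mass.

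$(c)$ Write $W=W(\mu,\rho)$ and $t_0=\inf W\leq1$. For $t'\in W$, the power of order $t/t'$ of $(\mu_{t'},\rho_{t'})$ is $(\mu_t,\rho_t)$. By Theorem~\ref{thm:main}, $W$ contains $[2t',\infty)$. If $t_0=0$, it follows that $W=(0,\infty)$.

Let $t_0>0$. We claim that $t_0\in W$. Otherwise there are $r_n\in W$ decreasing strictly to $t_0$. By F4, the measures $\mu_{r_n}$ are carried by a common compact interval. Their cumulants converge, so $\mu_{t_0}$ exists. Moreover, $\Lambda_{t_0}=\lim_n\Lambda_{r_n}$ coefficientwise, so $\Lambda_{t_0}\succeq0$.

Theorem~\ref{thm:main}, applied to $(\mu_{r_{n+1}},\rho_{r_{n+1}})$ with exponent $r_n/r_{n+1}$, shows that $F_{r_n}$ is univalent. Apply Lemma~\ref{lem:power} to $(\mu_{t_0},\rho_{t_0})$ with exponent $r_n/t_0$, and call the subordination function $\omega_n$. Both $\Lambda_{r_n}$ and the corresponding $\Psi$ are regular, so $\Lambda_{t_0}\circ\omega_n$ is regular. Since $r_n/t_0-1\to0$, the left inverses of the $\omega_n$ are as required in Lemma~\ref{lem:continuation}$(b)$. Thus $\Lambda_{t_0}$ is regular, which proves the claim.

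Applying $(a)$ to $(\mu_{t_0},\rho_{t_0})$, we obtain $W=\{t_0\}\cup[t_1,\infty)$ with $t_1=t_0\,t_*(\mu_{t_0})$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:LK}]
If $(\mu,\rho)$ is infinitely divisible, then $\mu$ is $\boxplus$-infinitely divisible. So fix $\mu$ and $(a,\nu)$ as in F3, and let $\Phi$ be any kernel. For $t>0$, the function $F_t$ has the left inverse $H_t(\zeta)=\zeta+ta+tG_\nu(\zeta)$. Therefore $\Delta F_t=(1-Y_t)^{-1}$, where $Y_t=t\,k_\nu\circ F_t\succeq0$. With $\Gamma=\Phi+k_\nu$, equation \eqref{eq:Lambdat} becomes
\begin{equation}\label{eq:ID}
\Lambda_t=t\,\Gamma\circ F_t+E_t,\qquad E_t=\sum_{j\geq2}\frac{Y_t^j}{j}.
\end{equation}
Write $F_t=z-ta-G_{\sigma_t}$, so that $|\sigma_t|=t|\nu|$. We have $0\preceq E_t\preceq\sum_{j\geq1}Y_t^j=k_{\sigma_t}$, so $E_t$ is of Fr\'echet type with constant $t|\nu|$.

The coefficient of $z^{-m}w^{-n}$ in $k_\nu$ is $\kappa_{m+n}$. Hence $\Gamma$ is the kernel of the form $\gamma$ defined by \eqref{eq:LK}, and it suffices to show that infinite divisibility is equivalent to $\Gamma$ being positive and regular.

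If $\Gamma$ is positive and regular, then so is every $\Lambda_t$, by \eqref{eq:ID} and Lemma~\ref{lem:substitution}. Conversely, suppose that $\Lambda_{1/n}$ is positive and regular for all $n$. As $t\to0$, we have $F_t\to z$ and $E_t/t\to0$ coefficientwise, so
\begin{equation}\label{eq:generator}
\Gamma=\lim_{n\to\infty}n\Lambda_{1/n}\succeq0.
\end{equation}
By \eqref{eq:ID}, each $\Gamma\circ F_{1/n}$ is regular. Lemma~\ref{lem:continuation}$(b)$ then shows that $\Gamma$ is regular.

For the last assertion, let $\Gamma$ be of Fr\'echet type with constant $K_0$. By F4, the measures $\sigma_t$, $0<t\leq1$, are carried by a common compact interval. Hence the number $M'$ in the proof of Lemma~\ref{lem:substitution} can be chosen independently of $t\leq1$, and \eqref{eq:ID} gives $\rho_t(f,f)\leq t(K_0+|\nu|)\|f'\|_{M'}^2$. The converse follows from \eqref{eq:generator} and the Cauchy--Schwarz inequality.
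\end{proof}

\section{Summary and Concluding Remarks}\label{sec:remarks}

For compactly supported second-order laws and $t>1$, positivity of the power of order $t$, analyticity of its second-order Cauchy transform off a real interval, and univalence of its first-order Cauchy transform are the same condition (Theorem~\ref{thm:main}). This determines the shape of the set of admissible exponents (Theorem~\ref{thm:exponents}), and the laws for which all exponents are admissible have a L\'evy--Khintchine representation (Theorem~\ref{thm:LK}). We leave two questions open.

Theorem~\ref{thm:LK} characterizes the laws whose roots are of Fr\'echet type on a common interval with constants of order $t$. It gives no intrinsic condition when these constants are unrestricted.

\medskip
\noindent{\bf Q1.} For which $(\nu,\gamma)$ is $\rho_t$ of Fr\'echet type for every $t>0$?
\medskip

Free convolution powers of order $t\geq1$ also exist for tuples of non-commuting variables \cite{NS96}, whereas the proof of Lemma~\ref{lem:upper} relies on planar geometry.

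\medskip
\noindent{\bf Q2.} For tuples, is the existence of a second-order power of order $t>1$ still decided by the first-order distribution?

\appendix
\section{Proof of Proposition~\ref{prop:realization}}\label{app:realization}

\begin{proof}[Proof of Proposition~\ref{prop:realization}]
Choose $M$ and $K>0$ such that $\mu$ is carried by $[-M,M]$ and $\Lambda$ extends to a positive semidefinite form on the real continuous functions on $[-M,M]$ with $\Lambda[p,p]\leq K\|p\|_M^2$. For $N<16$, let $X_N=0$. For $N\geq16$, let $d=\lfloor N^{1/4}\rfloor$ and $\ell=\lfloor N^{1/2}\rfloor$. Take equally spaced points $-M=x_1<\dots<x_d=M$, and let $\varphi_1,\dots,\varphi_d$ be the piecewise linear partition of unity with $\varphi_i(x_j)=\delta_{i,j}$. Let $(g_1,\dots,g_d)$ be a centered Gaussian vector with covariance $C_{i,j}=\Lambda[\varphi_i,\varphi_j]$. For real $c_i$,
\begin{equation}\label{eq:C}
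\sum_{i,j}C_{i,j}c_ic_j\leq K\Big\|\sum_ic_i\varphi_i\Big\|_M^2=K\max_ic_i^2.
\end{equation}

Form a diagonal matrix having each $x_i+g_i/\ell$ as an entry $\ell$ times. Choose the other $N-d\ell$ entries non-random, in $[-M,M]$, and with empirical measures converging to $\mu$. Let $X_N$ be its conjugate by an independent Haar unitary.

Since $\Var(g_i)\leq K$, we have $\mathbb{P}(\|X_N\|>M+1)\leq2d\,e^{-\ell^2/(2K)}$, which gives A1. Next, $\Tr f(X_N)$ equals a constant plus $\sum_i\ell f(x_i+g_i/\ell)$. For real $f\in C^1(\bR)$ with bounded derivative, the Gaussian Poincar\'e inequality and \eqref{eq:C} give
\[
\Var(\Tr f(X_N))\leq\mathbb{E}\sum_{i,j}C_{i,j}\,f'\Big(x_i+\frac{g_i}\ell\Big)f'\Big(x_j+\frac{g_j}\ell\Big)\leq K\|f'\|_\infty^2.
\]
Treating real and imaginary parts separately, we obtain A2.

Finally, let $f$ be a polynomial. As $d\ell/N\to0$, we have $N^{-1}\mathbb{E}(\Tr f(X_N))\to\int f\dd\mu$. By Taylor's formula,
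\[
\Tr f(X_N)=c_N(f)+\sum_if'(x_i)g_i+\varepsilon_N(f),
\]
where $c_N(f)$ is non-random and $\varepsilon_N(f)$ has norm $O(d/\ell)=o(1)$ in every $L^r$, $r<\infty$. The middle terms are jointly Gaussian. The covariance of those belonging to $f$ and $h$ is
\[
\Lambda\Big[\sum_if'(x_i)\varphi_i,\sum_ih'(x_i)\varphi_i\Big],
\]
which tends to $\Lambda[f',h']=\rho(f,h)$ because the interpolants converge uniformly. Hence the covariances of the traces converge to $\rho$, and their joint cumulants of order at least three converge to zero.
\end{proof}

\end{document}
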